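# An incremental primal–dual method and the deterministic complexity of distributionally robust optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributionally robust optimization; Discretization method; Incremental subgradient method; Oracle complexity; Moment conditions; Wasserstein metric

**Abstract.** We study how many loss and subgradient evaluations a deterministic method needs to solve a distributionally robust optimization (DRO) problem to accuracy $\epsilon$. The loss is convex and Lipschitz in a bounded decision of arbitrary dimension. For any convex ambiguity set on $N$ scenarios, we give a method that uses $O(N\sqrt{1+\ln N}/\epsilon+\epsilon^{-2})$ evaluations, in place of the usual $O(N\epsilon^{-2})$. For finite sums it attains the optimal order $N/\epsilon+\epsilon^{-2}$. If the loss is also Lipschitz in an uncertain vector with compact support in $\mathbb R^d$, the complexity is $\epsilon^{-d-1}$, up to a factor $O(\sqrt{\ln(1/\epsilon)})$, whenever the ambiguity set contains a distribution with a nonzero absolutely continuous part. On supports of positive volume, this covers Wasserstein balls of positive radius and moment sets satisfying a Slater condition.

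## 1. Introduction

Distributionally robust optimization (DRO) protects a decision against every distribution in a prescribed ambiguity set. The model goes back to Scarf [20]. When the loss has suitable structure, duality turns it into a finite convex program; see [8,21] for moment sets and [14] for Wasserstein balls.

For general losses, the usual approach is to discretize the support [11,17,23] or to generate scenarios adaptively [13]. Liu, Yuan, Zeng and Zhang [12] combine discretization with the primal–dual hybrid gradient (PDHG) method [4]. Each of their iterations projects onto the joint epigraph of all $N$ scenario losses. Chen, Sun and Xu [5] split this projection by scenario. Zhang, Ahmed and Lan [24] reach accuracy $\epsilon$ in $O(\sqrt{\ln N}/\epsilon)$ sweeps through the scenarios, and Lan and Zhang [10] in $O(1/\epsilon)$ sweeps. For nonsmooth losses, these methods solve a proximal problem for every scenario in every sweep.

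When only values and subgradients are available, the best dimension-free deterministic bound known to us is $O(N\epsilon^{-2})$ evaluations. This is so even for a plain average of $N$ functions, where both incremental methods [15] and sliding methods [9] give that order. The lower bound of Woodworth and Srebro [22] is only $\Omega(N/\epsilon)$. Better upper bounds have relied on randomization: up to logarithms, $N\epsilon^{-2/3}+\epsilon^{-2}$ evaluations suffice for group and divergence ambiguity sets [2], building on [3].

In this paper we ask what it costs to solve, deterministically, the original problem

$$\min_{x\in X}\ \varphi(x),\qquad \varphi(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)].\tag{1.1}$$

Here $X$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$, and $\mathcal P$ is a nonempty convex set of distributions on a compact metric space $\Xi$. The loss $f$ is *admissible* if $f(\cdot,\xi)$ is convex and 1-Lipschitz and $f(x,\cdot)$ is 1-Lipschitz. Other constants are absorbed by rescaling.

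A *call* at $(x,\xi)\in X\times\Xi$ returns $f(x,\xi)$ and a subgradient in $x$ of norm at most one. Let $\mathcal C(\epsilon)$ be the least number of calls such that, for every $n$ and $X$, some deterministic method finds an $\epsilon$-minimizer of $\varphi$ for all admissible $f$. The method knows $X$, $\Xi$ and $\mathcal P$.

Suppose that $\Xi\subset\mathbb R^d$ and that some $P\in\mathcal P$ has a nonzero absolutely continuous part. Our main result is that, for small $\epsilon$,

$$C_1\,\epsilon^{-d-1}\ \le\ \mathcal C(\epsilon)\ \le\ C_2\,\epsilon^{-d-1}\sqrt{\ln(1/\epsilon)}.\tag{1.2}$$

The upper bound improves on the order $\epsilon^{-d-2}$ of the subgradient method on a mesh. It comes from replacing all the proximal problems of a sweep by a single subgradient sequence. The same idea closes the gap for finite sums.

The lower bound, which uses decisions of dimension $O(\epsilon^{-3}\ln(1/\epsilon))$, shows that the number of mesh points and the number of sweeps must be multiplied. Thus a mesh of width $\epsilon$ with about $1/\epsilon$ primal–dual sweeps is the right budget. No deterministic adaptive or multilevel scheme has a better dimension-free exponent.

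We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for the projection onto $X$, $\operatorname{dist}$ for the distance to a set and $\mathbb H$ for the Hausdorff distance. The probability simplex in $\mathbb R^N$ is $\Delta_N$, and $\mathrm{KL}(p\|q)=\sum_ip_i\ln(p_i/q_i)$. The set of all distributions on $\Xi$ is $\mathscr P(\Xi)$. The Appendix contains the proofs.

## 2. Description of the algorithm and its optimality

We first discretize (1.1), then present the method, and finally give the lower bound.

### 2.1. Discretization of DRO problems

Let $\Xi^N=\{\xi_1,\dots,\xi_N\}\subset\Xi$, $f_i=f(\cdot,\xi_i)$ and $F=(f_1,\dots,f_N)$. For a nonempty compact convex set $W\subset\Delta_N$, consider

$$\min_{x\in X}\ \varphi_W(x),\qquad \varphi_W(x):=\max_{p\in W}\langle p,F(x)\rangle.\tag{2.1}$$

One choice of $W$ works for every ambiguity set. Let $\pi$ send each point of $\Xi$ to its nearest point in $\Xi^N$, breaking ties by index. Let $W$ be the closure of $\{P\circ\pi^{-1}:P\in\mathcal P\}$. The Lipschitz property in $\xi$ gives

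$$\sup_{x\in X}|\varphi(x)-\varphi_W(x)|\ \le\ \sup_{P\in\mathcal P}\mathbb E_P[\operatorname{dist}(\xi,\Xi^N)]\ \le\ \mathbb H(\Xi^N,\Xi).\tag{2.2}$$

Sections 3 and 4 also treat the more explicit choice $W=\mathcal P\cap\mathscr P(\Xi^N)$ used in [12].

### 2.2. An incremental method for the discretized problem

Fix $q\in\Delta_N$ with positive entries and a number $R\ge\max_{p\in W}\mathrm{KL}(p\|q)$. The uniform vector and $R=\ln N$ are always allowed. Put $\rho=\sqrt{1+9R}$ and define the Huber function

$$\Psi(r)=\max_{\|\lambda\|\le1}\Big\{\langle\lambda,r\rangle-\frac{\|\lambda\|^2}{\rho}\Big\},\qquad \nabla\Psi(r)=\frac{r}{\max\{\|r\|,2/\rho\}}.$$

**Algorithm 2.1** *Incremental primal–dual method for problem (2.1).*

**Require:** an integer $K\ge1$ and a number $B>0$. Set $z=\Pi_X(0)$, and $r_i=0\in\mathbb R^n$, $V_i=0$ for $i=1,\dots,N$.

**For** $k=1,\dots,K$ **do**

1. *Weights.* Evaluate $F(z)$. Set $U_i=V_i+\Psi(r_i)$, $\lambda_i=\nabla\Psi(r_i)$ and
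$$p^k=\arg\max_{p\in W}\Big\{\langle p,U+F(z)\rangle-\frac9\rho\mathrm{KL}(p\|q)\Big\},\qquad \bar\lambda=\sum_ip_i^k\lambda_i.$$

2. *Sweep.* Set $y=z$. For $i=1,\dots,N$, repeat the following $n_i=\lfloor Bp_i^k\rfloor+1$ times: obtain $f_i(y)$ and a subgradient $g$ of $f_i$ at $y$, then set
$$y\leftarrow\Pi_X\Big(y-\frac{p_i^k}{n_i}\Big[y-z+\frac{g-\lambda_i+\bar\lambda}{\rho}\Big]\Big).$$
Let $y_i^k$ be the mean of the $n_i$ points queried for scenario $i$, and $v_i^k$ the mean of the values obtained there.

3. *Update.* Set $x^k=\sum_ip_i^ky_i^k$ and
$$r_i\leftarrow r_i+x^k-y_i^k,\qquad V_i\leftarrow V_i+v_i^k,\qquad z\leftarrow\tfrac12(x^k+y).$$

**Return** $\bar x=\frac1K\sum_kx^k$ and $\bar p=\frac1K\sum_kp^k$.

Several ingredients are borrowed. The multipliers and the quadratic penalty come from progressive hedging [19], and the use of subgradient steps for a proximal problem comes from sliding [9]. Step 1 is an optimistic entropy update [18]. The direction $g-\lambda_i+\bar\lambda$ has the form used in variance reduction [7], although $\lambda_i$ here is built from positions rather than past gradients.

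The new point is that one sequence $y$ runs through all the scenarios. It need not solve any individual proximal problem. The analysis compares all of these problems with the same point of $X$, so the error of the subgradient steps is paid once per sweep instead of once per scenario. The multipliers then pull the average query point of each scenario towards $\bar x$, and convexity does the work that sampling does in a stochastic method.

**Theorem 2.1.** *Let $f_1,\dots,f_N$ be convex and 1-Lipschitz on $X$. Algorithm 2.1 makes at most $K(2N+B)$ calls, and*

$$\max_{p\in W}\langle p,F(\bar x)\rangle-\min_{x\in X}\langle\bar p,F(x)\rangle\ \le\ \frac{2\rho}{K}+\frac{18}{\rho B}.\tag{2.3}$$

*For $0<\epsilon\le1$, the choice $K=\lceil4\rho/\epsilon\rceil$, $B=36/(\rho\epsilon)$ gives a duality gap of at most $\epsilon$. The number of calls is then at most*

$$\frac{10N\sqrt{1+9R}}{\epsilon}+\frac{180}{\epsilon^2}.\tag{2.4}$$

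The method thus also produces an approximate worst-case distribution. Each step of the sweep needs one projection onto $X$ and $O(n)$ further operations. Each sweep also needs one entropy maximization over $W$ and $O(nN)$ operations and storage.

### 2.3. A lower bound for all deterministic methods

The next theorem allows a method to choose its scenarios anywhere in $\Xi$ and adaptively.

**Theorem 2.2.** *Let $J,T\ge1$ be integers and $\theta\in(0,1]$. Suppose that some $P\in\mathcal P$ satisfies*

$$P\{\operatorname{dist}(\xi,Q)\ge2/T\}\ge\theta\quad\text{for every }Q\subset\Xi\text{ with }1\le|Q|\le J.\tag{2.5}$$

*Let $X$ be the unit ball of $\mathbb R^n$, with $n\ge9\theta^{-2}T^3\ln(3JT)$. For every deterministic method making at most $JT$ calls, there is an admissible loss on which its output $\hat x$ satisfies*

$$\varphi(\hat x)-\min_X\varphi\ \ge\ \frac{\theta}{2T}.$$

*This remains true if a call returns the germ of $f$ at $(x,\xi)$, or a proximal point of $f(\cdot,\xi)$ over $X$.*

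The proof reveals a chain of directions in phases and withholds the next link from the scenarios being queried. This strategy is due to Woodworth and Srebro [22]. Their functions can differ from one another by a constant, so they cannot be assigned to nearby scenarios. We use an infimal convolution over a simplex, which keeps all the scenario losses within $1/T$ of each other while retaining a chain of length $T$.

**Corollary 2.1.** *Let $N\ge2$ and $\epsilon\le1/16$, and let $W$ contain the uniform distribution. In sufficiently high dimension, every deterministic method for (2.1) with convex 1-Lipschitz losses on the unit ball needs $\Omega(N/\epsilon+\epsilon^{-2})$ calls in the worst case. In particular, the dimension-free deterministic subgradient complexity of minimizing $\frac1N\sum_if_i$ is*

$$\Theta\big(N/\epsilon+\epsilon^{-2}\big).$$

For sums, the lower bounds are those of [16,22], and the new part is that they can be attained. When $N\ge1/\epsilon$, subgradients therefore achieve the order $N/\epsilon$ that [22] proves optimal with exact proximal oracles.

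**Theorem 2.3.** *Let $\Xi\subset\mathbb R^d$, $d\ge1$, be compact, with the metric of any norm. Suppose that some $P\in\mathcal P$ has a nonzero absolutely continuous part with respect to Lebesgue measure.*

*(a) There are $C_1,C_2,\epsilon_0>0$, depending only on $\Xi$, the norm and $\mathcal P$, such that (1.2) holds for $\epsilon\le\epsilon_0$. The lower bound already holds in a dimension $n=O(\epsilon^{-3}\ln(1/\epsilon))$.*

*(b) If, in addition, $\sup_{P\in\mathcal P}\mathrm{KL}(P\|P_0)<\infty$ for some distribution $P_0$, then $\mathcal C(\epsilon)=\Theta(\epsilon^{-d-1})$.*

Part (b) includes ordinary stochastic programming under a known density. Hence ambiguity changes the deterministic complexity by at most a factor of order $\sqrt{\ln(1/\epsilon)}$.

Determinism is essential to the lower bound. For $\mathcal P=\mathscr P(\Xi)$ and $d\ge2$, the randomized method of [2], applied on a mesh, needs only $\epsilon^{-d-2/3}$ calls up to logarithms.

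## 3. DRO with moment ambiguity set

Let $\psi:\Xi\to\mathbb R^m$ be Lipschitz with constant $L_\psi$, let $\mathcal K\subset\mathbb R^m$ be closed and convex, and put

$$\mathcal P=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\psi(\xi)]\in\mathcal K\}.\tag{3.1}$$

This includes moment inequalities, semidefinite moment bounds, and the mean–covariance set of the portfolio model in [12]. The Slater condition requires a distribution $P_0$ and a number $\sigma>0$ such that $\mathcal K$ contains the ball of radius $\sigma$ about $\mathbb E_{P_0}[\psi(\xi)]$.

**Theorem 3.1.** *Let $\Xi\subset\mathbb R^d$ be compact with positive volume, and let (3.1) satisfy the Slater condition. Then (1.2) holds for all small $\epsilon$. The upper bound is attained by Algorithm 2.1 on a mesh of width proportional to $\epsilon$, with*

$$W=\Big\{p\in\Delta_N:\ \sum_ip_i\psi(\xi_i)\in\mathcal K\Big\}.$$

For a fixed decision, (3.1) has a worst-case distribution with at most $m+2$ atoms. The theorem shows that this sparsity does not lower the worst-case number of calls. In particular, the bound applies to deterministic cutting-surface methods once the calls made by their separation step are counted.

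## 4. DRO with distance ambiguity set

Let $\mathsf W_1$ be the Wasserstein distance of order one. For a nominal distribution $P_0\in\mathscr P(\Xi)$ and a radius $c>0$, put

$$\mathcal P=\{P\in\mathscr P(\Xi):\ \mathsf W_1(P,P_0)\le c\}.\tag{4.1}$$

For separated data we can also determine the dependence on the radius and the sample size.

**Theorem 4.1.** *(a) Let $\Xi\subset\mathbb R^d$ be compact with positive volume. Then (1.2) holds for (4.1) and all small $\epsilon$. The upper bound is attained by Algorithm 2.1 with $W=\mathcal P\cap\mathscr P(\Xi^N)$, on a mesh of width proportional to $\epsilon$.*

*(b) Let $\Xi=[0,1]^d$ with the maximum norm and let $c\le1/2$. Let $P_0$ be uniform on $M$ points at mutual distance at least $2c$. There is a constant $C$, depending only on $d$, such that for $\epsilon\le c/128$,*

$$\frac1C\Big(\frac{Mc^d}{\epsilon^{d+1}}+\frac1{\epsilon^2}\Big)\ \le\ \mathcal C(\epsilon)\ \le\ C\Big(\frac{Mc^d}{\epsilon^{d+1}}\ln^{3/2}\frac1\epsilon+\frac1{\epsilon^2}\Big).$$

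Up to logarithms, part (b) interpolates between the finite-sum order $M/\epsilon+\epsilon^{-2}$, when $c$ is comparable to $\epsilon$, and the order $\epsilon^{-d-1}$, when $Mc^d$ is comparable to one.

## 5. Conclusions

A deterministic primal–dual method for Lipschitz convex DRO does not need to solve scenario subproblems. On a fine mesh, a constant number of subgradients per scenario and sweep is enough on average. Combined with plain discretization, this gives the optimal dimension-free exponent $d+1$ for the moment and Wasserstein models above.

We have not determined whether the factor $\sqrt{\ln(1/\epsilon)}$ in (1.2) is necessary. Our bounds count evaluations of the loss, and the arithmetic cost of the entropy step depends on the ambiguity set.

## Appendix. Proofs

### A.1. Proof of Theorem 2.1

Step 1 of the algorithm makes $N$ calls, and Step 2 makes $\sum_in_i\le B+N$. This gives the first count.

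Fix $u\in X$ and an iteration $k$. Write $p,x,y_i,v_i$ for $p^k,x^k,y_i^k,v_i^k$. The symbols $z,r_i,U$ denote values at the start of the iteration, and $z^+,r_i^+,U^+$ denote values at its end, with $U_i=V_i+\Psi(r_i)$ at both times.

Number the steps of the sweep $t=1,\dots,S$. Step $t$ queries scenario $i(t)$ at a point $w_t$, receives a subgradient $g_t$, and has weight $\omega_t=p_{i(t)}/n_{i(t)}$. Thus

$$\sum_t\omega_t=1,\qquad 0\le\omega_t\le\min\{1,1/B\},\qquad x=\sum_t\omega_tw_t.$$

The points satisfy $w_1=z$ and

$$w_{t+1}=\Pi_X(w_t-\omega_th_t/\rho),\qquad h_t:=g_t-\lambda_{i(t)}+\bar\lambda+\rho(w_t-z).$$

Define

$$A=\sum_t\omega_t\big(\|w_t-z\|^2+\|w_t-x\|^2\big).$$

*Step 1: the sweep stays near $z$.* We have $z\in X$ and $\|g_t-\lambda_{i(t)}+\bar\lambda\|\le3$. Since $\Pi_X$ is nonexpansive,

$$\|w_{t+1}-z\|\le(1-\omega_t)\|w_t-z\|+3\omega_t/\rho.$$

Induction gives the first of the following bounds, and the other two follow from it:

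$$\|w_t-z\|\le3/\rho,\qquad\|w_t-x\|\le6/\rho,\qquad\|h_t\|\le6.\tag{A.1}$$

*Step 2: one inequality for the whole sweep.* Expand $\|w_{t+1}-u\|^2\le\|w_t-u-\omega_th_t/\rho\|^2$ and sum over $t$. Using $\sum_t\omega_t^2\le1/B$, we get

$$\sum_t\omega_t\langle h_t,w_t-u\rangle\le\frac\rho2\big(\|z-u\|^2-\|w_{S+1}-u\|^2\big)+\frac{18}{\rho B}.$$

The left side has three parts, which satisfy

$$\begin{aligned}
\sum_t\omega_t\langle g_t,w_t-u\rangle&\ge\sum_ip_i\big(v_i-f_i(u)\big),\\
\sum_t\omega_t\langle\bar\lambda-\lambda_{i(t)},w_t-u\rangle&=\sum_ip_i\langle\lambda_i,x-y_i\rangle,\\
\rho\sum_t\omega_t\langle w_t-z,w_t-u\rangle&=\frac\rho2\big(A+\|x-u\|^2-\|z-u\|^2\big).
\end{aligned}$$

The last identity uses $\sum_t\omega_t\|w_t-u\|^2=\sum_t\omega_t\|w_t-x\|^2+\|x-u\|^2$. Since $z^+=(x+w_{S+1})/2$, convexity of the squared norm yields

$$\sum_ip_i\big(v_i+\langle\lambda_i,x-y_i\rangle\big)+\frac\rho2A\ \le\ \langle p,F(u)\rangle+\rho\big(\|z-u\|^2-\|z^+-u\|^2\big)+\frac{18}{\rho B}.\tag{A.2}$$

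*Step 3: the increments of $U$.* Put

$$a_i=U_i^+-U_i=v_i+\Psi(r_i+x-y_i)-\Psi(r_i),\qquad\delta_i=a_i-f_i(z).$$

The gradient of $\Psi$ is the projection of $\rho r/2$ onto the unit ball, so it is $(\rho/2)$-Lipschitz. Jensen's inequality gives $\sum_ip_i\|x-y_i\|^2\le A$. Hence

$$\langle p,a\rangle\le\sum_ip_i\big(v_i+\langle\lambda_i,x-y_i\rangle\big)+\frac\rho4A.\tag{A.3}$$

Both $f_i$ and $\Psi$ are 1-Lipschitz, so

$$|\delta_i|\le\frac1{n_i}\sum_{t:\,i(t)=i}\big(\|w_t-z\|+\|w_t-x\|\big).$$

By (A.1) and Jensen's inequality,

$$|\delta_i|\le9/\rho,\qquad\sum_ip_i\delta_i^2\le2A.\tag{A.4}$$

*Step 4: the potential.* Let $\alpha=\rho/9$ and

$$\Phi(U)=\max_{p'\in W}\big\{\langle p',U\rangle-\alpha^{-1}\mathrm{KL}(p'\|q)\big\}.$$

The vector $p$ minimizes $\mathrm{KL}(\cdot\|\tilde q)$ over the convex set $W$, where $\tilde q_i\propto q_ie^{\alpha(U_i+f_i(z))}$. For such a minimizer, Csiszár's inequality [6] states that

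$$\mathrm{KL}(p'\|\tilde q)\ge\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|\tilde q)\qquad\text{for all }p'\in W.$$

Equivalently,

$$\langle p',U+F(z)\rangle-\alpha^{-1}\mathrm{KL}(p'\|q)\le\Phi(U+F(z))-\alpha^{-1}\mathrm{KL}(p'\|p).$$

Add $\langle p',\delta\rangle$ to both sides. Maximize the left side over $W$ and the right side over $\Delta_N$. This gives

$$\Phi(U^+)\le\Phi(U+F(z))+\frac1\alpha\ln\sum_ip_ie^{\alpha\delta_i}\le\Phi(U+F(z))+\langle p,\delta\rangle+\frac{2\rho}9A.$$

The second inequality uses (A.4) and $e^s\le1+s+s^2$ for $|s|\le1$. Since $p$ attains $\Phi(U+F(z))$, we also have $\Phi(U+F(z))\le\Phi(U)+\langle p,F(z)\rangle$. Therefore

$$\Phi(U^+)-\Phi(U)\le\langle p,a\rangle+\frac{2\rho}9A.$$

Now apply (A.3) and (A.2). Because $\frac14+\frac29<\frac12$, the terms in $A$ can be dropped:

$$\Phi(U^+)-\Phi(U)\le\langle p,F(u)\rangle+\rho\big(\|z-u\|^2-\|z^+-u\|^2\big)+\frac{18}{\rho B}.\tag{A.5}$$

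*Step 5: summation.* Initially $U=0$ and $\Phi(0)\le0$. Also $\|\Pi_X(0)-u\|\le\|u\|\le1$. Summing (A.5) over $k$, the final vector $U$ satisfies

$$\Phi(U)\le K\langle\bar p,F(u)\rangle+\rho+\frac{18K}{\rho B}.$$

Let $\bar y_i=\frac1K\sum_ky_i^k$. At the end, $r_i=K(\bar x-\bar y_i)$, and $V_i\ge Kf_i(\bar y_i)$ by convexity. Since $\Psi(r)\ge\|r\|-1/\rho$,

$$U_i\ge K\big(f_i(\bar y_i)+\|\bar x-\bar y_i\|\big)-\frac1\rho\ge Kf_i(\bar x)-\frac1\rho.$$

It follows that

$$\Phi(U)\ge K\varphi_W(\bar x)-\frac{1+9R}{\rho}=K\varphi_W(\bar x)-\rho.$$

Comparing the two bounds on $\Phi(U)$ and minimizing over $u$ proves (2.3). For the stated parameters, each term on the right of (2.3) is at most $\epsilon/2$. Finally, $K\le5\rho/\epsilon$ gives (2.4). ∎

### A.2. Proof of Theorem 2.2

*Step 1: a family of functions.* Put $\eta=\theta/(2T^{3/2})$. For $0\le s\le t\le T$, let $a_s^t\in\mathbb R^t$ have its first $s$ coordinates equal to $T^{-1/2}$ and the others equal to zero. For $z\in\mathbb R^t$ and $b=(b_0,\dots,b_{T-1})\in[0,1/T]^T$, define

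$$H_t(z,b)=\min_\mu\Big\{\sum_{s<t}\mu_sb_s+\operatorname{dist}\Big(z-\sum_{s\le t}\mu_sa_s^t,\ [-\eta,\eta]^t\Big)\Big\}.$$

The minimum is over probability vectors $(\mu_0,\dots,\mu_t)$, the distance is Euclidean, and $H_0=0$.

The function $H_t$ is nonnegative, convex and 1-Lipschitz in $z$. It depends on $b$ only through $b_0,\dots,b_{t-1}$, and it is 1-Lipschitz in $b$ for the maximum norm. Moreover $H_T(a_T^T,b)=0$. We need three more properties, for $z\in\mathbb R^T$ and $t<T$.

(i) $H_T(z,b)\ge H_t((z_1,\dots,z_t),b)$.

Given $(\mu_0,\dots,\mu_T)$, move the mass of all indices $s>t$ to the index $t$. The first $t$ coordinates of $\sum_s\mu_sa_s^T$ do not change. Discarding the other coordinates, and the nonnegative terms $\mu_sb_s$ with $s\ge t$, proves (i).

(ii) Equality holds in (i) if $b_t=0$ and $|z_s|\le\eta$ for all $s>t$.

Indeed, a minimizer for $H_t$, extended by zeros, then has the same cost in the definition of $H_T$.

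(iii) If $z_T=0$, there is a probability vector $(\hat\mu_0,\dots,\hat\mu_{T-1})$, independent of $b$, such that

$$H_T(z,b)\ge\sum_{s<T}\hat\mu_sb_s-\eta\sqrt T.$$

Let $\hat y$ be the projection of $z$ onto $\Sigma=\operatorname{conv}\{a_0^T,\dots,a_T^T\}$. Setting the last coordinate to zero maps $\Sigma$ into itself and does not increase the distance to $z$. Hence $\hat y_T=0$, so $\hat y=\sum_{s<T}\hat\mu_sa_s^T$ for a probability vector $\hat\mu$.

With $b_T=0$, consider the affine function

$$\ell(y)=b_0+\sqrt T\sum_{s=1}^T(b_s-b_{s-1})y_s.$$

It satisfies $\ell(a_s^T)=b_s$, and it is 1-Lipschitz because $|b_s-b_{s-1}|\le1/T$. Every $y\in\Sigma$ satisfies $\|z-y\|\ge\|\hat y-y\|$. Thus

$$\ell(y)+\operatorname{dist}\big(z-y,[-\eta,\eta]^T\big)\ge\ell(y)+\|\hat y-y\|-\eta\sqrt T\ge\ell(\hat y)-\eta\sqrt T.$$

Minimizing over $y\in\Sigma$ proves (iii).

*Step 2: the answers.* We may assume that the method makes exactly $JT$ calls. Divide them into phases $t=0,\dots,T-1$ of $J$ calls each. Before phase $t$, we have fixed orthonormal vectors $\nu_1,\dots,\nu_t\in\mathbb R^n$ and functions $b_0,\dots,b_{t-1}$ on $\Xi$. During phase $t$, we answer according to

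$$f^{(t)}(x,\xi)=H_t\big((\langle\nu_1,x\rangle,\dots,\langle\nu_t,x\rangle),\,b(\xi)\big).$$

Let $Q_t$ be the set of scenarios queried in this phase. After the phase, define the 1-Lipschitz function

$$b_t(\xi)=\min\Big\{\frac1T,\ \Big(\operatorname{dist}(\xi,Q_t)-\frac1T\Big)_+\Big\}.$$

Then choose a unit vector $\nu_{t+1}$, orthogonal to $\nu_1,\dots,\nu_t$, such that $|\langle\nu_{t+1},x\rangle|<\eta$ for every decision $x$ queried so far. After the last phase the output $\hat x$ is determined, and we also require $\nu_T\perp\hat x$.

Such a vector exists. The orthogonality conditions leave a subspace of dimension at least $n-T$. For a uniformly random unit vector $\nu$ in this subspace and $\|x\|\le1$, the spherical cap bound [1] gives

$$\Pr\{|\langle\nu,x\rangle|\ge\eta\}\le2e^{-(n-T)\eta^2/2}\le\frac{2}{3JT}.$$

The last inequality holds because $n-T\ge8\theta^{-2}T^3\ln(3JT)$. A union bound over at most $JT$ decisions proves existence.

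*Step 3: consistency.* Let $f=f^{(T)}$, which is admissible by Step 1. Consider a call at $(x,\xi)$ in phase $t$. The function $b_t$ vanishes near $\xi$, and $|\langle\nu_s,x\rangle|<\eta$ for all $s>t$. By (ii), $f=f^{(t)}$ in a neighbourhood of $(x,\xi)$. So the answer is correct for $f$, even if it reports the whole germ.

For a proximal call at $\xi$, return the proximal point $x$ of $f^{(t)}(\cdot,\xi)$ over $X$, and count $x$ among the queried decisions. By (i), $f\ge f^{(t)}$ everywhere, and by (ii), equality holds at $(x,\xi)$. Hence $x$ is also the proximal point of $f(\cdot,\xi)$.

*Step 4: the error.* The point $x^*=T^{-1/2}\sum_s\nu_s$ lies in $X$, and $f(x^*,\xi)=0$ for all $\xi$. Since $f\ge0$, we have $\min_X\varphi=0$.

By (2.5), $\mathbb E_P[b_t(\xi)]\ge\theta/T$ for every $t<T$. As $\langle\nu_T,\hat x\rangle=0$, property (iii) applies with a vector $\hat\mu$ that does not depend on $\xi$. Therefore

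$$\varphi(\hat x)\ge\mathbb E_P[f(\hat x,\xi)]\ge\frac\theta T-\eta\sqrt T=\frac{\theta}{2T}.\qquad∎$$

### A.3. Proof of Corollary 2.1

Give the $N$ scenarios mutual distance 2. Apply Theorem 2.2 with $P$ uniform, $J=\lfloor N/2\rfloor$, $\theta=1/2$ and $T=\lfloor1/(8\epsilon)\rfloor$. The error after $JT$ calls is at least $2\epsilon$, so $\Omega(N/\epsilon)$ calls are needed.

For the second term we use a classical result [16]. In sufficiently high dimension, every deterministic method making $m$ first-order calls to a convex 1-Lipschitz function on the unit ball has worst-case error at least $1/(2\sqrt{m+1})$. Taking all the scenario losses equal gives $\Omega(\epsilon^{-2})$ calls, for every ambiguity set.

For the average, Theorem 2.1 with $W=\{q\}$, $q$ uniform and $R=0$ gives the matching upper bound. ∎

### A.4. Proof of Theorem 2.3

Choose $\Xi^N\subset\Xi$ with $\mathbb H(\Xi^N,\Xi)\le\epsilon/4$ and $N=O(\epsilon^{-d})$. Take $W$ as in (2.2) and solve (2.1) to accuracy $\epsilon/2$. The result is an $\epsilon$-minimizer of $\varphi$, so

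$$\mathcal C(\epsilon)\le\frac{20N\sqrt{1+9R}}{\epsilon}+\frac{720}{\epsilon^2}.\tag{A.6}$$

Since $d\ge1$, the choice $R=\ln N$ gives the upper bound in (a).

For (b), take $q=P_0\circ\pi^{-1}$. Delete the scenarios with $q_i=0$, which have weight zero under every $p\in W$. Relative entropy does not increase under a measurable map, so we may take $R=\sup_{P\in\mathcal P}\mathrm{KL}(P\|P_0)$ for every mesh.

For the lower bound, truncate the density of the absolutely continuous part of $P$. This gives a measure dominated by $P$, with some mass $2\theta>0$ and with density at most some $\kappa<\infty$. Let $\upsilon$ be the volume of the unit ball of the norm. If $|Q|\le J$, then

$$P\{\operatorname{dist}(\xi,Q)\ge2/T\}\ge2\theta-J\kappa\upsilon(2/T)^d.$$

Thus (2.5) holds with

$$T=\Big\lfloor\frac{\theta}{4\epsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac{\theta(T/2)^d}{\kappa\upsilon}\Big\rfloor,$$

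and both integers are positive for small $\epsilon$. By Theorem 2.2, the error after $JT=\Omega(\epsilon^{-d-1})$ calls is at least $2\epsilon$. The dimension required is $O(\epsilon^{-3}\ln(1/\epsilon))$. ∎

### A.5. Proofs of Theorem 3.1 and Theorem 4.1(a)

In both models, mixing $P_0$ with a sufficiently small positive multiple of the uniform distribution on $\Xi$ gives a member of $\mathcal P$. Theorem 2.3 therefore yields (1.2).

It remains to justify the choice $W=\mathcal P\cap\mathscr P(\Xi^N)$. We use a standard mixing argument, as in the discretization estimates of [11,12]. Let $h=\mathbb H(\Xi^N,\Xi)$. Put $\beta=L_\psi h/\sigma$ in the moment model and $\beta=h/c$ in the Wasserstein model. Take $h$ so small that $\beta\le1$.

For $P\in\mathcal P$, let $P_\beta=(1-\beta)P+\beta P_0$ and $P'=P_\beta\circ\pi^{-1}$. In the moment model, $\mathcal K$ contains the ball of radius $\beta\sigma$ about $\mathbb E_{P_\beta}[\psi]$, and

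$$\|\mathbb E_{P'}[\psi]-\mathbb E_{P_\beta}[\psi]\|\le L_\psi h=\beta\sigma.$$

In the Wasserstein model, $\mathsf W_1(P',P_0)\le h+(1-\beta)c=c$. In either case $P'\in W$.

The oscillation of $f(x,\cdot)$ is at most $\operatorname{diam}\Xi$. Hence, uniformly in $x$,

$$0\le\varphi(x)-\varphi_W(x)\le h+\beta\operatorname{diam}\Xi=O(h).$$

Take $h$ to be a small multiple of $\epsilon$ and apply Theorem 2.1 with accuracy $\epsilon/2$. ∎

### A.6. Proof of Theorem 4.1(b)

Let $Z$ be the set of data points. Implied constants depend only on $d$.

*Upper bound.* Put $\gamma=\epsilon/(8c)$. For each $\zeta\in Z$ and $l=0,\dots,\lceil\log_2(1/c)\rceil$, consider the box $\{\xi\in\Xi:\|\xi-\zeta\|_\infty\le2^lc\}$. Cover it by at most $(3/\gamma)^d$ balls of radius $\gamma2^{l-1}c$ with centres in $\Xi$. Let $\Xi^N$ consist of all these centres.

Given $\xi\in\Xi$, take the least $l$ with $\operatorname{dist}(\xi,Z)\le2^lc$. This shows that

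$$\operatorname{dist}(\xi,\Xi^N)\le\gamma\max\{c,\operatorname{dist}(\xi,Z)\}.$$

Every $P\in\mathcal P$ has $\mathbb E_P[\operatorname{dist}(\xi,Z)]\le c$. So the middle term of (2.2) is at most $2\gamma c=\epsilon/4$, and (A.6) applies with

$$N=O\big(M(c/\epsilon)^d\ln(1/\epsilon)\big).$$

Separation gives $M\le(1+1/(2c))^d\le c^{-d}$, so $R=\ln N=O(\ln(1/\epsilon))$. The upper bound follows.

*Lower bound.* For each data point, choose an axis-parallel cube of side $c$ inside $\Xi$ that contains it. These cubes overlap only in null sets. The uniform distribution $P$ on their union lies in $\mathcal P$ and has density $1/(Mc^d)$. A ball of radius $2/T$ has volume $(4/T)^d$. Thus (2.5) holds with

$$\theta=\frac12,\qquad T=\Big\lfloor\frac1{8\epsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac M2\Big(\frac{cT}4\Big)^d\Big\rfloor.$$

The condition $\epsilon\le c/128$ gives $cT/4\ge2$. Hence $J\ge1$ and $JT=\Omega(Mc^d\epsilon^{-d-1})$. By Theorem 2.2, $\mathcal C(\epsilon)>JT$. The bound $\Omega(\epsilon^{-2})$ from Section A.3 supplies the other term. ∎
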